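# Competing with stateful policies under limited observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-state policy reacts to the rewards of its own actions, so a learner who stops observing it loses its state. The regret against such policies is of order $\sqrt T$ under full information, but $T/\mathrm{polylog}\,T$ under bandit feedback. We study a learner who observes the rewards of $m$ actions of its choice in each round, and determine how large $m$ has to be. Polynomially sublinear regret takes exactly two observations. Regret of order $T^{1/2+\varepsilon}$ against every finite class takes $\Theta(\log(1/\varepsilon))$ observations. Regret of order $\sqrt T$ against $k$ policies takes $\Theta(k)$ observations in the worst case.

## 1 Introduction

A basic question in online learning is how regret depends on the amount of feedback. When the learner competes with fixed actions, the answer is well understood. The regret over $T$ rounds is of order $\sqrt T$ under full information [1], under bandit feedback [2], and for every intermediate number of observations [3]. Feedback only affects the dependence on the number of actions.

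Feige, Koren and Tennenholtz [4] showed that the picture changes when the competitors are *stateful policies*, that is, finite automata driven by their own rewards. A learner who observes all $k$ policies can simulate them and has regret $O(\sqrt{T\log k})$. A learner with one observation per round can follow only one, and has to guess the state of any policy to which it returns. For policies with $S$ states, they proved the upper bound $O(\sqrt{kS}\,T\log\log T/\log^{1/4}T)$, and they proved the lower bound $\Omega(T/\log^{3/2}T)$ already for $k=S=3$. This leaves open what happens between the two extremes. We know of no earlier result showing whether a fixed number of observations can restore a polynomial rate against classes of arbitrary size.

In this paper, we show that one additional observation does so. With $m\ge3$ observations, the best exponent of $T$ that holds for all finite classes is $1/2+2^{-\Theta(m)}$. Thus the exponent approaches the full-information value quickly, but no fixed $m$ attains it.

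The closest algorithms come from prediction with small memory, where Peng and Zhang [5] and Peng and Rubinstein [6] maintain a pool of sampled experts. Their pools grow with $T$, whereas ours have fixed size. Like them, we reduce the range of the rewards by subtracting a baseline.

Several of our other ingredients are known. The one-observation subroutine is a multiplicative form of the local repetition method of [4]. Abandoning a policy at a rate governed by its loss is the principle of Variable-share [7], which is adapted to averages over packs in [8]. We also use the asymmetric aggregation of [9, 10], and pack lengths similar to those of batched bandits [11]. The lower bound uses the shuffled actions and multi-scale noise of [4, 12], with the noise generated as in the tree mechanism of [13, 14].

## 2 Contributions

The first contribution is an algorithm with two observations and regret $O(T^{1-c})$, where $c>0$ depends on the size of the class. It keeps a randomly drawn policy as a baseline and replaces it at a rate proportional to the learner's gain over it. The gains made while the baseline is the best policy pay for the losses made at other times.

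The second contribution is an algorithm with $m\ge3$ observations whose exponent does not depend on the class. The exponents are $2/3,\ 4/7,\ 8/15,\dots$ for $m=3,4,5,\dots$

The third contribution is a lower bound for every $m$. A learner with small regret must keep moving its observations, since otherwise it misses bursts of reward. We construct rewards on which a learner who moves this often cannot find the best policy.

## 3 Framework

A stateful policy with $S$ states consists of an initial state, a map from states to actions, and a transition map. The transition map takes the current state and the reward of the policy's own action, and returns the next state. The learner knows a class of $k\ge2$ such policies and the horizon $T$. Nature fixes rewards $r_t(a)\in[0,1]$ for all rounds and actions in advance.

**Protocol 1 (Learning with $m$ observations).**

> FOR $t=1,\dots,T$
> &emsp;Learner chooses a set $O_t$ of at most $m$ actions and an action $X_t\in O_t$
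> &emsp;Learner receives $r_t(X_t)$ and observes $r_t(a)$ for all $a\in O_t$
> END FOR

Let $x_t^*$ be the reward in round $t$ of the policy with the largest total reward when followed from the start. The *regret* is $\sum_t x_t^*-\mathbb E\sum_t r_t(X_t)$. We write $R_m(T,k,S)$ for the minimax regret, maximised over action sets and classes, and define

$$\alpha_m=\inf\{\alpha:\ R_m(T,k,S)=O(T^\alpha)\text{ for every fixed }k,S\}.$$

A *thread* is one of the $n=kS$ pairs of a policy and a state. A *hand* uses one observation per round to follow a thread. To *draw* a hand is to assign it a uniformly random thread. A draw is a *hit* if it selects the best policy in its true current state. This has probability $1/n$ given the past, and the hand then sees $x_t^*$ until it is drawn again.

A *pack* is an interval of rounds. We use the standard guarantee of Hedge [1, Theorem 2.2]: with rate $\nu$ and $h$ observed reward sequences in $[0,1]$, its expected reward over the first $\ell$ rounds is at least that of the best sequence minus $(\ln h)/\nu+\nu\ell/8$.

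## 4 Chasing a policy with one hand

Both algorithms use the following game with $M$ steps. Numbers $g_1^*,\dots,g_M^*\in[0,1]$ are fixed in advance. The player draws before the first step and may draw before any other, and each draw is a hit with conditional probability $1/n$. In step $i$ the player receives and observes a gain $g_i\in[0,1]$. This equals $g_i^*$ if the latest draw was a hit, and is arbitrary otherwise.

For an accuracy $\eta\in(0,1/2]$, put

$$\theta=\eta/7,\qquad A=\lceil n\ln(1/\theta)\rceil,\qquad D=\lceil (A+A^2)/\theta\rceil,\qquad \gamma=\frac{\theta^3}{D^2\ln D}.$$

**Protocol 2 (Chase).**

> 1. Choose $j$ uniformly from $\{0,\dots,\lceil\log_DM\rceil-1\}$. Divide the steps into blocks of $D^j$ steps, and the blocks into windows of $D$ blocks. Run lines 2 and 3 in each window.
> 2. Draw before each of the first $A$ blocks. Let $v_1\ge\dots\ge v_A$ be their total gains.
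> 3. For $i=1,\dots,A$, make $A$ trials while the window lasts. A trial draws, and keeps that draw until the end of the first block with total gain below $(1-2\theta)v_i$.

**Lemma 1.** *If $M\ge D^{1/\gamma}$, then Chase satisfies*

$$\mathbb E\sum_i g_i\ \ge\ (1-\eta)\sum_i g_i^*-M^{1-\gamma}.$$

The main error is proportional to the total gain. It is therefore small when gains are measured against a good baseline.

## 5 Competing with stateful policies under limited observations

With two observations, one hand is an *anchor* and the other is a *chaser*. Let $w=\lceil T^{1/3}\rceil$, and divide the rounds into phases of $w$ packs with $w$ rounds each.

**Protocol 3 (Two observations).**

> 1. Draw the anchor. Run lines 2–4 in each phase.
> 2. Control the chaser by a new copy of Chase with $\eta=1/n$ and $M=w$. Its steps are the packs. Its gain in a pack is $(y-x)_+/w$, where $y$ and $x$ are the total rewards of the chaser and the anchor in that pack.
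> 3. In each pack, play a new copy of Hedge over the two hands, with rate $1/\sqrt w$.
> 4. After the phase, redraw the anchor with probability $\bar g$, the average of the $w$ gains.

**Theorem 1.** *For every $k$ and $S$ there is $c=\Omega((kS)^{-10})$ such that Protocol 3 has regret $O(T^{1-c})$. The constant in the regret bound depends only on $kS$.*

With $m\ge3$, the remaining $L=m-2$ hands are *scanners*. They end the anchor's *tenure* before it falls far behind. Put

$$\beta=\frac1{2-2^{-L}},\qquad \lambda=4\ln T+1,\qquad \tau=\lceil\lambda T^\beta\rceil,\qquad w_1=\tau,\qquad w_{l+1}=w_l\Big\lfloor\frac{\tau}{\lambda\sqrt{w_l}}\Big\rfloor .$$

The constants $C$, $\eta$ and $B$ below depend only on $n$ and $m$, and are given in the Appendix.

**Protocol 4 (Three or more observations).**

> 1. Begin each tenure by drawing the anchor and setting all credits to zero.
> 2. Scanner $l$ divides the tenure into packs of $w_l$ rounds and draws before each pack. After a complete pack it adds $(y-x-\lambda\sqrt{w_l})_+$ to its credit, where $y$ and $x$ are its own and the anchor's total rewards in the pack.
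> 3. End the tenure when some credit reaches $\tau$.
> 4. Control the chaser by Chase with accuracy $\eta$, restarted every $B$ steps. Its steps are the tenures. Its gain is $\min\{1,(y-x-\tau)_+/(C\tau)\}$, where $y$ and $x$ are its own and the anchor's total rewards in the tenure.
> 5. In each pack of scanner $l$, mix that scanner with the anchor as in Lemma 2 of the Appendix. In each tenure, play a new copy of Hedge with rate $T^{-1/2}$ over these $L$ mixtures and the chaser.

**Theorem 2.** *For $m\ge3$, Protocol 4 has regret*

$$O\big(T^{1/(2-2^{2-m})}\log T\big),$$

*where the constant depends only on $kS$ and $m$.*

The next theorem limits what any algorithm can do. The notation $\tilde\Omega$ hides powers of $\log T$ that depend on the fixed parameters.

**Theorem 3.** *For every $m\ge2$,*

$$R_m(T,16m,16m)=\tilde\Omega\big(T^{1/2+1/(2\cdot11^{m-1})}\big).$$

*Moreover, $R_2(T,2^{J+2},2^{J+2})=\tilde\Omega\big(T^{2J/(3J+2)}\big)$ for every $J\ge3$.*

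**Corollary 1.** *We have $\alpha_2\ge2/3$, and for $m\ge3$,*

$$\frac1{2\cdot11^{m-1}}\ \le\ \alpha_m-\frac12\ \le\ \frac1{2^m-2}.$$

The corollary is immediate from Theorems 2 and 3. It shows that $\Theta(\log(1/\varepsilon))$ observations are necessary and sufficient for the exponent $1/2+\varepsilon$. Theorem 1 and the lower bound of [4] show that two are necessary and sufficient for a polynomial rate. Finally, for $S\ge k$, regret $\tilde O(\sqrt T)$ requires $m>k/16$, while $m=k$ suffices. The proofs of Lemma 1 and the three theorems are in the Appendix.

## 6 Conclusions

We have determined the number of observations needed against stateful policies: exactly for a polynomial rate, and up to constant factors for the rates $T^{1/2+\varepsilon}$ and $\sqrt T$.

We have not determined $\alpha_m$ exactly for $m\ge2$, and we do not know whether $\alpha_2<1$. The constants in our upper bounds are exponential in a polynomial of $kS$ and $m$, so the results concern fixed classes and long horizons.

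## Appendix

Throughout, $T$ is sufficiently large in terms of the fixed parameters.

### Upper bounds

**Proof of Lemma 1.** Let $G=\sum_i g_i^*$. Gains are nonnegative, so we may assume $G\ge M^{1-\gamma}$. Put $d=\lceil\log_DM\rceil\ge1/\gamma$, and pad the game with zero gains to $D^d$ steps. The distribution $\mu_i=g_i^*/G$ satisfies

$$\mathrm{KL}(\mu\,\|\,\text{uniform})\le\ln(D^d/G)\le(1+\gamma d)\ln D\le2\gamma d\ln D.$$

Call a window *even* if the share of its mass in each of its blocks lies between $(1-\theta)/D$ and $(1+\theta)/D$. In any other window of positive mass, Pinsker's inequality shows that the shares have divergence at least $2\theta^2/D^2$ from uniform. By the chain rule, the mass of uneven windows, averaged over the $d$ values of $j$, is at most $\gamma D^2\ln D/\theta^2=\theta$.

Consider an even window in which the average block total of $g^*$ is $v$. With probability at least $1-\theta$, line 2 makes a hit and records some $v_i\in[(1-\theta)v,(1+\theta)v]$. A trial for this $i$ that begins with a hit never fails, because $(1-2\theta)(1+\theta)\le1-\theta$. So all $A$ trials for $i$ fail with probability at most $\theta$.

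Outside these two exceptional events, all but $A+A^2\le\theta D$ blocks have gain at least $(1-2\theta)v_i\ge(1-3\theta)v$. The expected total gain is therefore at least $(1-\theta)^2(1-2\theta)(1-3\theta)G\ge(1-\eta)G$. ∎

**Proof of Theorem 1.** Condition on the history before a complete phase. The anchor's rewards in the phase are then fixed. So are the numbers $g_i^*$, defined as the chaser's gains with the best policy in place of the chaser. By Lemma 1, the best policy exceeds the anchor in this phase by at most

$$w\sum_i g_i^*\le\frac n{n-1}\,w^2\,\mathbb E\bar g+2w^{2-\gamma}.$$

By the Hedge bound, the learner exceeds the anchor by at least $w^2\mathbb E\bar g-w^{3/2}$. The regret in the phase is thus at most $w^2\mathbb E\bar g/(n-1)+3w^{2-\gamma}$. If the anchor's latest draw was a hit, the regret is at most $-w^2\mathbb E\bar g+w^{3/2}$.

Let $N_0$ and $N_1$ count the replacements of anchors that were and were not hits. A replacement has probability $\bar g$, and an incomplete last phase costs at most $w^2$. Hence the total regret is at most

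$$w^2\Big(\frac{\mathbb EN_1}{n-1}-\mathbb EN_0\Big)+3Tw^{-\gamma}+w^2 .$$

The anchor is drawn $1+N_0+N_1$ times, with at most $N_0+1$ hits. Therefore $(1+\mathbb EN_0+\mathbb EN_1)/n\le\mathbb EN_0+1$, which says that the bracket is at most $1$. The regret is $O(T^{1-\gamma/3})$, and $\eta=1/n$ gives $\gamma=\Omega(n^{-10})$. ∎

**Lemma 2** (cf. [9, 10]). *Let $x_t,y_t\in[0,1]$ be observed in a pack of $w\le T^2/4$ rounds, and let $d_t=y_t-x_t$. One can choose probabilities $p_t$ of following $y$, each before round $t$, so that on every prefix of the pack*

$$\sum_t p_td_t\ge\Big(\sum_t d_t-\lambda\sqrt w\Big)_+-\frac1T.$$

*Proof.* Let $\nu=1/(2\sqrt w)$, $u_1=T^{-2}$, $u_{t+1}=u_t(1+\nu d_t)$ and $p_t=u_t/(1+u_t)$. Then $1+u_{t+1}=(1+u_t)(1+\nu p_td_t)$. On a prefix of length $s$ this gives

$$\nu\sum_t p_td_t\ge\ln\frac{1+u_{s+1}}{1+u_1}\ge(\ln u_{s+1})_+-T^{-2}.$$

Also $\ln u_{s+1}\ge-2\ln T+\nu\sum_t d_t-\nu^2w$. Divide by $\nu$. ∎

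Set $x_0=2n(1+\ln(8n^2L))$, $C=L(x_0+2)$ and $\eta=1/(8nC)$. With $D$ and $\gamma$ corresponding to this $\eta$, let $B$ be the least integer such that $B\ge D^{1/\gamma}$ and $B^{-\gamma}\le\eta$.

**Lemma 3.** *Let a tenure have length $\ell$, and let the best policy exceed the anchor in it by $\Delta$. Then*

$$(\Delta-C\tau)_+\le\lambda\ell/\sqrt{w_L}+Y,$$

*where $Y\ge0$ has expectation at most $\tau/(4n)$ given the earlier tenures.*

*Proof.* Condition also on the anchor. For a pack $P$ of scanner $l$, let $\Delta(P)$ be the excess of the best policy over this anchor on $P$, and put

$$z_P=\min\{1,(\Delta(P)-\lambda\sqrt{w_l})_+/\tau\}.$$

These numbers are now fixed for all packs that the tenure could reach.

We claim that $\Delta(P)\le\lambda\sqrt{w_l}+\tau\sum z_{P'}$, where the sum runs over the packs $P'\subseteq P$ of scanners $1,\dots,l$. This is clear if $z_P<1$, which always holds for $l=1$ because $w_1=\tau$. If $z_P=1$, sum the claim over the packs of scanner $l-1$ in $P$, and use $\lambda w_l/\sqrt{w_{l-1}}\le\tau=\tau z_P$.

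Cover the tenure by complete packs of scanner $L$, cover the remainder by complete packs of scanner $L-1$, and so on. Fewer than $\tau$ rounds remain at the end. If $Z_l$ is the sum of $z_P$ over the complete packs of scanner $l$, the claim gives

$$\Delta\le\lambda\ell/\sqrt{w_L}+\tau\sum_{l=1}^L(1+Z_l).$$

We may therefore take $Y=\tau\sum_l(Z_l-x_0-1)_+$.

For $x>0$, consider the shortest initial run of packs of scanner $l$ with $\sum z_P\ge x$. If $Z_l>x+1$, this run exists and the tenure outlasts it. Then the sum $V$ of $z_P$ over the hits in the run is below $1$. The hits are independent, and $1-(1-e^{-z})/n\le e^{-z/(2n)}$ for $z\in[0,1]$. Hence

$$\Pr(Z_l>x+1)\le e\,\mathbb Ee^{-V}\le e^{1-x/(2n)}.$$

Integrating from $x_0$ gives $\mathbb E(Z_l-x_0-1)_+\le1/(4nL)$. ∎

**Proof of Theorem 2.** Put $u=\tau/\lambda$. By induction, $u^{2-2^{1-l}}/4\le w_l\le u^2$. Thus Lemma 2 applies to every pack, and $\lambda T/\sqrt{w_L}\le2\lambda T^\beta$.

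Let there be $K$ tenures, with excesses $\Delta_i$ as in Lemma 3 and chaser gains $g_i$. Put $g_i^*=\min\{1,(\Delta_i-\tau)_+/(C\tau)\}$.

In each tenure except possibly the last, some credit reaches $\tau$. By Lemma 2 the corresponding mixture exceeds the anchor by at least $\tau$, up to errors whose sum over all tenures is at most $1$. The better of this mixture and the chaser then exceeds the anchor by at least $\tau+C\tau g_i$, up to the same errors. Allowing a further $\tau$ for the last tenure, the Hedge bound gives

$$\text{Regret}\le\tau+1+\sqrt T+\mathbb E\sum_{i=1}^K\big(\Delta_i-\tau-C\tau g_i+\sqrt T\ln m\big).\tag{1}$$

Let $h_i$ indicate that the $i$th anchor is a hit, in which case $\Delta_i=0$. Then

$$\Delta_i-\tau\le C\tau g_i^*+(\Delta_i-C\tau)_+-\tau h_i,\qquad \mathbb E\sum_i h_i=\mathbb EK/n.\tag{2}$$

The tenures and the numbers $g_i^*$ depend only on the draws of the anchor and the scanners. Condition on those draws and apply Lemma 1 to each group of $B$ tenures, padding the last group with zeros. This gives

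$$\mathbb E\sum_i(g_i^*-g_i)\le2\eta(\mathbb EK+B)=\frac{\mathbb EK+B}{4nC}.\tag{3}$$

Substituting (2), (3) and Lemma 3 in (1), we obtain

$$\text{Regret}\le\tau+1+\sqrt T+\frac{\lambda T}{\sqrt{w_L}}+\frac{\tau B}{4n}+\Big(\sqrt T\ln m-\frac\tau{2n}\Big)\mathbb EK.$$

The last term is negative, and the others are $O(T^\beta\log T)$. ∎

### Lower bounds

**Anonymous arms.** Take $N$ *arms* with random bits $Y_t(c)$, independent given their means. Let $\pi_1,\dots,\pi_{T+1}$ be independent uniform bijections from the arms to the actions $1,\dots,N$, and set

$$r_t(\pi_t(c))=\tfrac12\Big(Y_t(c)+\frac{\pi_{t+1}(c)-1}N\Big).$$

A reward reveals the arm's bit and its next action. So $N$ policies with $N$ states, differing only in their initial state, follow the $N$ arms.

We may assume that the learner observes exactly $m$ actions in each round. It knows the next actions of the arms it has just observed, and the other actions are assigned to the other arms uniformly. It therefore plays the following game, with the action names serving only as internal randomness:

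- Its $m$ hands hold distinct arms, which are initially uniform.
- Before each round it *refreshes* any set of hands. These receive distinct uniform arms that were not held in the previous round.
- It plays one hand and sees the bits of all hands.

The second term of the reward has the same conditional mean for every arm. It thus suffices to bound the expected regret in bits from below, at the cost of a factor $2$.

**The instance.** Fix integers $J\ge3$ and $u\ge2$, let $q$ be a large power of two, and put

$$\varepsilon=q^{-u},\quad H=q^{2u-2},\quad W_j=q^jH,\quad T=W_J,\quad \rho=\varepsilon T,\quad \kappa=\lceil10\log_2T\rceil,\quad a_j=\kappa^{-5\cdot2^{J-1-j}}.$$

Constants may depend on $m$, $J$ and $u$, and $\tilde O$ hides powers of $\kappa$. An arm is $c=(z_1,\dots,z_J,v)$ with $z_j=\pm1$ and $v\in\{1,\dots,2m\}$, so $N=2^{J+1}m\ge16m$.

The horizon is the single *epoch* of level $J$. Each epoch of level $j+1$ is divided into $q$ intervals of length $W_j$. The odd-numbered intervals are *buffers*, and the even-numbered ones are epochs of level $j$.

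Every epoch $E$ gives every arm a sign $\beta_E(c)$. At level $J$ it is $z_J$. Given an epoch $E$ of level $j+1$, we define the signs for its $q/2$ epochs $e$ of level $j$ in three steps.

1. Give each dyadic interval of these epochs an independent Laplace variable of scale $1/(8\kappa^2)$. Let $\xi_e$ be the sum over the intervals containing $e$.
2. Let $\phi(x)$ be $1/2+x$ clipped to $[1/4,3/4]$. Given the noise, draw independent signs $s_e(b)$, for $b=\pm1$, with means $\phi(\xi_e+a_jb)$.
3. Set $\beta_e(c)=z_j\,s_e(\beta_E(c))$.

In an epoch $e$ of level $1$, the bits of $c$ have mean $1/2+\varepsilon\beta_e(c)$. All other bits are fair.

We record two estimates. The noise $\xi_e$ is symmetric and $\Pr(|\xi_e|>1/8)\le\kappa e^{-\kappa}$. Hence, for any random sign $b$, possibly dependent on the noise,

$$\big|\mathbb E\phi(\xi_e+a_jb)-\tfrac12-a_j\mathbb Eb\big|\le1/T.\tag{4}$$

By Pinsker's inequality, replacing the bits of $\ell$ consecutive rounds by fair bits changes the law of the run, given the means and the past, by total variation at most

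$$\varepsilon\sqrt{2m\ell}.\tag{5}$$

A hand is *kept* on an interval if it is not refreshed after the first round of the interval. Let $p_r(D)$ be the largest probability, over intervals of length $D$, that at least $r$ hands are kept when the learner runs on this instance.

**Lemma 4.** *Suppose that the learner's regret is at most $\rho$ for all choices of the means. Then $p_m(D)=O(\rho/D)$. Moreover, if $r<m$, $D'$ divides $D$, $D'\le H$ and $0<16\kappa\delta\sqrt{D'}\le1$, then*

$$p_r(D)\le\frac D{D'}\,p_{r+1}(D')+\tilde O\Big(\frac\rho{\delta D}+\delta^2\sqrt{DD'}+\frac1T\Big).$$

*Proof.* Fix an interval $I$ of length $D$. For the first claim, change the bits of a uniformly random arm to $1$ on $I$. The run is unchanged until this arm is held in $I$. The regret against it is therefore at least

$$-2\rho+(\tfrac12-\varepsilon)D\,(1-m/N)\Pr(\text{all hands are kept on }I),$$

which proves the claim.

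For the second claim, choose a uniform ordered pair of *twins* $c_+,c_-$, that is, arms differing only in $v$. Let $P$ be the original law. Let $Q$ be the law obtained by adding $\pm\delta$ to the means of $c_\pm$ on $I$. An *excursion* is a maximal run of rounds in $I$ in which some twin is held. Let $F$ be the event that no twin is held in the first round of $I$. Let $G$ be the event that $F$ holds and no excursion lasts $\kappa D'$ rounds.

*The probability of $G$ under $P$.* Divide $I$ into parts of length $D'$. Let $A$ be the event that $r$ hands are kept on $I$ and no more than $r$ are kept on any part. The twins are independent of the run, so $P(A\cap F)\ge\frac78P(A)$.

Call a part *occupied* if, in its last round, a twin is held by a hand that was not kept on it. With fair bits the refresh times are independent of the arms drawn, so a part is occupied with conditional probability at most $2m/(N-2m)\le1/7$. By (5), this probability is at most $1/2$ under $P$. On $A\cap F$, an excursion of $\kappa D'$ rounds requires $\kappa$ consecutive occupied parts. Hence

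$$P(G)\ge\tfrac78P(A)-T2^{-\kappa}.\tag{6}$$

*Comparison of $P$ and $Q$.* Record the original means, the unordered pair of twins and the run. Within each excursion, name the twins only by their order of appearance, breaking ties by hand number. Stop the record when $F$ fails, when an excursion has lasted $\kappa D'$ rounds, or when $I$ ends.

Each recorded excursion follows a round in which no twin is held. Its *orientation*, equal to $+1$ if the first twin is $c_+$ and to $-1$ otherwise, is therefore a new fair sign. Reveal bits one at a time, and let $\vartheta$ be the conditional mean of the current orientation under $Q$.

Within an excursion, $\vartheta$ is a martingale starting at zero. It changes at most $2\kappa D'$ times, and Bayes' rule bounds each change by $4\delta$. By Azuma's inequality and a union bound over excursions,

$$|\vartheta|\le8\kappa\delta\sqrt{D'}\le\tfrac12\quad\text{throughout, with $Q$-probability at least }1-2Te^{-\kappa}.\tag{7}$$

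Given the record so far, $P$ and $Q$ differ only in the bits of twins, whose means differ by $\delta|\vartheta|$. There are at most $2D$ such bits, and each contributes at most $6\delta^2\vartheta^2$ to $\mathrm{KL}(Q\|P)$. By (7) and Pinsker's inequality,

$$|P(G)-Q(G)|=\tilde O\big(\delta^2\sqrt{DD'}+1/T\big).\tag{8}$$

*The regret under $Q$.* While the record runs and $|\vartheta|\le1/2$, the learner plays $c_+$ with conditional probability at most $3/4$. Its regret against $c_+$ is thus at least $-2\rho+\frac14\delta D\,(Q(G)-2Te^{-\kappa})$. It follows that $Q(G)=O(\rho/(\delta D)+1/T)$.

Together with (6) and (8), this bounds $P(A)$. For the interval attaining $p_r(D)$, we have $p_r(D)\le P(A)+(D/D')p_{r+1}(D')$. ∎

**Lemma 5.** *Fix a sequence of refreshes that never touches a set $F$ of hands. Suppose it contains $\kappa$ disjoint intervals, in each of which every other hand is refreshed. Then the final arms are within total variation $m2^{-\kappa}$ of uniform distinct arms, given the arms in $F$.*

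*Proof.* The stated uniform law is stationary by symmetry. Couple the process with a stationary copy that has the same arms in $F$. Each new arm avoids a list of at most $2m$ arms, consisting of those previously held and those just drawn. Let both copies take the first permitted arm from a common sequence of independent uniform arms.

If each entry of the two lists differs with probability at most $p$, then the new arms differ with probability at most $4mp/(N-2m)\le p/2$. So each of the $\kappa$ intervals halves the bound on the probability that a given hand differs. A union bound over the hands completes the proof. ∎

We call an arm *selected in an epoch* if it is held at a round of that epoch, with the round and the hand chosen by a stopping rule based on the learner's observations.

**Lemma 6.** *Suppose $p_2(H)=\tilde O(q^{-2})$. Let $E$ be an epoch of level $j+1$, and let $Z$ be selected in a fixed epoch $e^*\subset E$ of level $j$. If $j+1=J$, then $\mathbb E\beta_E(Z)\le O(\kappa^4a_j)$. Otherwise there is an arm $Z'$ selected in $E$ such that*

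$$\mathbb E\beta_E(Z)\le\tfrac12+a_{j+1}\mathbb E\beta_{E^+}(Z')+O(\kappa^4a_j),$$

*where $E^+$ is the epoch of level $j+2$ containing $E$.*

*Proof. Reduction to one hand.* Divide the first $\kappa^2H$ rounds of each of the $q/2$ buffers of $E$ into $\kappa$ groups of $\kappa$ intervals of length $H$. Place a *cut* after the first group on which some hand is kept, and call the first such hand the *carrier*. If there is no such group, cut after the last group and let hand $1$ be the carrier. Let $Z'$ be the carrier's arm at the first cut.

Modify the process by resampling all the other arms uniformly at each cut. Bits in a buffer are fair, so conditioning on the learner's observations there fixes the refresh times without affecting the draws. Suppose that none of the intervals has two kept hands. Then Lemma 5 applies, either within the carrier's group with $F$ consisting of the carrier, or across the groups with $F$ empty. In both cases resampling changes the law at the cut by at most $2m2^{-\kappa}$.

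Summing over the buffers, the modification changes $\mathbb E\beta_E(Z)$ by $O(q\kappa^2p_2(H)+q2^{-\kappa})=\tilde O(1/q)$. We now work with the modified process.

*One segment.* Condition on the learner's internal randomness and on all noise and signs $s$ of levels below $j$. Write an arm as $(i,z_j,\zeta)$, where $i=(z_{j+1},\dots,z_J,v)$ is its *family* and $\zeta=(z_1,\dots,z_{j-1})$. The *label* $\beta_E$ depends only on the family. There are $f\ge8$ families, and exactly half have each label.

Number the epochs of level $j$ in $E$ from $1$. The segment from cut $e$ to cut $e+1$ contains just one of them, namely $e$. We end segment $e^*$ at the selection of $Z$, and regard $Z$ as its outgoing carrier.

In segment $e$, use the coordinates $(i,y,\zeta)$ with $y=z_js_e(\beta_E(i))$. This change of coordinates is a bijection, and the means depend only on $(y,\zeta)$. The dynamics of the segment is therefore invariant under all permutations of the families.

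The *outcome* of the segment consists of the learner's observations, the outgoing carrier's $(y,\zeta)$, and whether the carrier's family has changed. We call such a change a *jump*. The law of the outcome depends only on the earlier observations and the incoming carrier's $(y,\zeta)$. Given an outcome with a jump, the new family is uniform among the other $f-1$. We can thus generate its label by tossing a coin with heads probability $(f-2)/(f-1)\ge1/2$. On heads the label is a new fair sign, and on tails it is reversed.

*A transcript.* Let $b_e$ be the incoming carrier's label, so that $b_1=\beta_E(Z')$ and $b_{e^*+1}=\beta_E(Z)$. For each segment in turn, reveal $s_e(b_e)$ and the outcome. After a jump, also reveal $s_e(-b_e)$ and the coin.

Call a jump a *renewal* if the coin shows heads and the two signs agree. At a renewal, the new label is a hidden fair sign. At any other jump, reveal $b_{e+1}b_e$. In every case the transcript determines $s_e(b_{e+1})$, and hence the outgoing carrier's $z_j$.

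Fix the observations before the first cut and the first carrier's $(z_j,\zeta)$. Given $b_1$ and the hidden renewal signs, a transcript $\omega$ then has probability

$$\Phi(\omega)\,\mathbb E_\xi\prod_{(e,b)\text{ revealed}}\frac{1+s_e(b)\,\phi(\xi_e+a_jb)}2,\tag{9}$$

where $\Phi(\omega)$ does not depend on $b_1$ or the renewal signs.

Each jump is a renewal with conditional probability at least $1/16$, because the previously unseen $s_e(-b_e)$ takes each value with probability at least $1/8$. Call $\omega$ *regular* if fewer than $16\kappa$ jumps follow its last renewal, or follow its start if it has none. The transcript is regular with probability at least $1-qe^{-\kappa}$.

*Reversing a hidden sign.* Fix a regular $\omega$ and reverse its last hidden sign, which is $b_1$ if there is no renewal. This reverses all subsequent labels. In each subsequent epoch with a jump, the two factors in (9) together change by a ratio of at most $e^{16a_j}$.

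The other subsequent epochs form at most $16\kappa$ intervals, on each of which $b_e$ is constant. Shifting $\xi_e$ by $2a_jb_e$ on these intervals restores their factors. Each interval requires shifting at most $2\kappa$ Laplace variables, which changes the density by a ratio of at most $e^{32\kappa^3a_j}$. Hence the reversal changes (9) by a factor $1+O(\kappa^4a_j)$.

If $\omega$ has a renewal, it follows that $\beta_E(Z)$ has conditional mean $O(\kappa^4a_j)$. Otherwise $\beta_E(Z)=\chi(\omega)b_1$ for a sign $\chi(\omega)$. If $b_1$ has prior mean $\mu$, the regular transcripts without renewal contribute

$$\sum_\omega\chi(\omega)\Big(\frac{1+\mu}2\Pr(\omega\mid b_1=1)-\frac{1-\mu}2\Pr(\omega\mid b_1=-1)\Big)\le|\mu|+O(\kappa^4a_j).$$

*The prior mean.* If $j+1=J$, all bits before the first cut are fair. Then $Z'$ is uniform and independent of the observations, so $\mu=0$.

Otherwise, condition from the outset also on $Z'$, $\xi_E$ and $\beta_{E^+}$. No bit before the first cut depends on $s_E$, so $|\mu|=\phi(\xi_E+a_{j+1}\beta_{E^+}(Z'))$. Taking expectations and applying (4) completes the proof. ∎

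**Proof of Theorem 3.** We show that every learner has regret $\tilde\Omega(\rho)$ for some means. We may assume the hypothesis of Lemma 4, since otherwise there is nothing to prove. We first choose parameters for which $p_2(H)=\tilde O(q^{-2})$.

For the second claim of the theorem, take $m=2$ and $u=J+2$. Lemma 4 gives $p_2(H)=O(\rho/H)=O(q^{-2})$. Here $N=2^{J+2}$ and $\rho=T^{2J/(3J+2)}$.

For the first claim, take

$$J=3,\qquad x_r=2\cdot11^{r-2},\qquad u=2x_m+1,\qquad D_r=q^{2u-x_r}.$$

Then $N=16m$, $\rho=q^{u+1}$ and $D_2=H$. We prove $p_r(D_r)=\tilde O(q^{-x_r})$ by downward induction on $r$. The case $r=m$ is the first part of Lemma 4. For $2\le r<m$, use its second part with $D=D_r$, $D'=D_{r+1}$ and $\delta=q^{1+2x_r-u}$. It applies because $\delta^2D'=q^{2-7x_r}\le q^{-12}$, and its terms are

$$\frac D{D'}\,p_{r+1}(D')=\tilde O(q^{-x_r}),\qquad \frac\rho{\delta D}=q^{-x_r},\qquad \delta^2\sqrt{DD'}=q^{2-2x_r}\le q^{-x_r}.$$

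This completes the induction. Here $\rho=T^{1/2+1/(4u+2)}$ and $4u+2\le2\cdot11^{m-1}$.

Now fix a round that lies in epochs $E_1\subset\dots\subset E_J$ of all levels, and let $Z_1=Z_2$ be the arm played in it. For $2\le j<J$, obtain $Z_{j+1}$ from $Z_j$ by applying Lemma 6 to $E_j$. Put $v_j=\mathbb E\beta_{E_j}(Z_j)$. Then

$$v_J\le O(\kappa^4a_{J-1}),\qquad v_j\le\tfrac12+a_jv_{j+1}+O(\kappa^4a_{j-1})\quad(2\le j<J).$$

If the bits in $E_1$ were fair, $Z_1$ would be independent of $s_{E_1}$ given the noise and the other signs. By (4), (5) and $\varepsilon^2W_1=1/q$, we also have

$$v_1\le\tfrac12+a_1v_2+O(q^{-1/2}).$$

Let $c^*$ be an arm with all $z_j=1$, and put $v_j^*=\mathbb E\beta_{E_j}(c^*)$. Then $v_J^*=1$, and (4) gives $v_j^*\ge\frac12+a_jv_{j+1}^*-1/T$. The $a_j$ satisfy $a_{j-1}=\kappa^{-5}\prod_{l=j}^{J-1}a_l$, so subtracting the two recursions yields

$$v_1^*-v_1\ge(1-O(1/\kappa))\prod_{l=1}^{J-1}a_l\ge\kappa^{-5\cdot2^{J-1}}.$$

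The expected regret against $c^*$ in this round is $\varepsilon(v_1^*-v_1)$. There are $2^{1-J}T$ such rounds, and in the others the expected regret is zero. The total is $\tilde\Omega(\rho)$.

Successive values of $q$ give horizons in a constant ratio, so padding with zero rewards extends the bound to all large $T$. ∎
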